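# MINIMAX ESTIMATION OF A QUADRATIC FUNCTIONAL FROM INDIRECT OBSERVATIONS WITH UNKNOWN NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate $\int f^2$, where $f$ is the density of $X$, from $n$ observations of $Y=X+\varepsilon$ and an additional sample of size $M$ from the unknown noise. The noise is ordinary smooth of order $\gamma>1$. The modulus of its Fourier transform is known only up to a relative error $\rho(1\vee|t|)^{-\alpha}$ around a regular reference, with $0<\rho<1$ and $\alpha\ge0$. On Sobolev and Sobolev-Hermite balls of large enough radius, we find the minimax rate, and a plug-in estimator attains it. On the class of ordinary smooth signals, $|f^*(t)|\le L(1\vee|t|)^{-s-1/2}$, we determine the minimax risk for all $(n,M)$ up to powers of $\log M$. It is attained by U-statistics of growing order. When $s<\gamma/2$ and $n$ exceeds a suitable power of $M$, the usual regularized plug-in estimators are suboptimal on this class. They lose a power of $M$ if $\alpha>0$. If $\alpha=0$, the minimax risk is
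$$M^{-2s/\gamma}\exp\Big(-\tfrac2\gamma\sqrt{s\log(1/\rho)\log M}+O(\log\log M)\Big).$$
Adaptation to $s$ in a compact interval costs at most logarithmic factors when $n$ and $M$ are polynomially related.

**Key words:** Chebyshev polynomials; Deconvolution; Minimax risk; Quadratic functional; Unknown noise.

## 1. INTRODUCTION

**Bibliographical context.** We observe two samples,
$$Y_i=X_i+\varepsilon_i,\quad i=1,\dots,n,\qquad\text{and}\qquad \varepsilon'_1,\dots,\varepsilon'_M,\tag{1}$$
under the following assumptions.

- (H1) The $X_i$ are i.i.d. with unknown density $f$.
- (H2) The $\varepsilon_i$ and the $\varepsilon'_i$ are i.i.d. with *unknown* density $g$.
- (H3) The signal variables are independent of the noise variables.

The target is $\theta(f)=\int_{\mathbb R}f^2(x)\,dx$.

For direct observations, this problem goes back to Bickel and Ritov (1988), and Laurent (2005) treats adaptation. For a known noise of order $\gamma$ and a signal of Sobolev regularity $s$, Butucea (2007) obtains the minimax rate $n^{-1}+n^{-8s/(4s+4\gamma+1)}$. Sacko (2024) reaches this rate on Sobolev-Hermite balls with a projection estimator and proposes an adaptive version. That paper leaves Model (1) as an open direction. Neubert, Comte and Johannes (2024) consider multiplicative errors, again with known law.

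Estimation of $f$ itself in Model (1) has been studied by Diggle and Hall (1993), Neumann (1997), Johannes (2009), and Comte and Lacour (2011). The standard method replaces $1/g^*$ by a regularized inverse of the empirical characteristic function. The resulting rate is the known-noise rate plus a term depending only on $M$. The work closest to ours is Kroll (2019). It treats quadratic functionals over ellipsoids in a Gaussian sequence model with noisy eigenvalues, and shows that a truncated series estimator is rate optimal there.

**Contributions.** We work with the noise class of Section 2.3. It has order $\gamma>1$ and includes the usual two-sided ordinary smooth condition as the case $\alpha=0$.

We first find the minimax rate in Model (1) on Sobolev and Sobolev-Hermite balls of large enough radius (Theorem 3.1). This is the deconvolution counterpart of Kroll's result. The rate is additive and plug-in is optimal.

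Our main result, Theorem 3.2, shows that both conclusions can fail for ordinary smooth signals, that is, when $|f^*|$ has a polynomial envelope. It gives the minimax risk on this class for all $(n,M)$, up to powers of $\log M$. For $s<\gamma/2$ it has three consequences.

- Frequencies at which $g^*$ cannot be estimated individually still carry usable information. For large $n$, the optimal estimator beats the plug-in estimators of Proposition 3.5 by a power of $M$ if $\alpha>0$. If $\alpha=0$, it beats them by a factor $\exp(\kappa\sqrt{\log M})$, up to logarithms, with explicit $\kappa$.
- For large $n$, the minimax exponent has infinitely many elbows as $\alpha\downarrow0$.
- For $\alpha=0$, the risk is not the sum of a term in $n$ and a term in $M$.

Polynomial approximation and moment matching are established tools for nonsmooth functionals; see Lepski, Nemirovski and Spokoiny (1999), Cai and Low (2011), and Wu and Yang (2016). Higher-order U-statistics are used to remove nuisance bias by Robins et al. (2008). Aronow and Lopatto (2026) use moment-matching priors for variance estimation under a rough design density. The difficulty specific to our lower bound is that the estimator needs order $2k$ to reach the $k$-th Chebyshev coefficient of $1/|g^*|^2$, whereas ordinary moment matching hides this coefficient only below order $k$. We close this gap by giving $g^*$ a random phase whose law is band-limited.

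**Organization of paper.** Section 2 presents the classes and the estimators. Section 3 states the rates and Section 4 treats adaptation. Section 5 contains concluding remarks. Proofs are in Section 6, and the external results they use are stated in the Appendix.

## 2. REGULARITY SPACES AND METHODOLOGY

### 2.1. Notation

We write $u^*(t)=\int e^{itx}u(x)\,dx$, $\langle t\rangle=1\vee|t|$, and $\star$ for convolution. Throughout, $n,M\ge3$, $s>0$, and
$$\ell=\log M,\qquad D=4s+4\gamma+1.$$
The constants $c,C$ and those implied by $\lesssim$ and $\asymp$ may depend on the signal and noise classes. They never depend on $n$, $M$ or the index $k$ used below.

### 2.2. Regularity spaces

Let $a_i(f)$ be the coefficients of $f$ in the orthonormal Hermite basis. We consider three classes of probability densities:
$$W^s(L)=\Big\{f:\int|f^*|^2\langle t\rangle^{2s}dt\le L\Big\},\qquad W^s_H(L)=\Big\{f:\sum_{i\ge0}i^sa_i^2(f)\le L\Big\},$$
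$$\mathcal F^s(L)=\big\{f:\ |f^*(t)|\le L\langle t\rangle^{-s-1/2}\ \text{for all }t\big\}.$$
The Sobolev-Hermite ball $W_H^s(L)$ is contained in some $W^s(L')$ (Bongioanni and Torrea, 2006).

The class $\mathcal F^s(L)$ of ordinary smooth signals is used, for instance, by Delaigle, Hall and Meister (2008). It is the analogue of the hyperrectangles of Fan (1991). Every density of bounded variation belongs to it with $s=1/2$ and a suitable $L$, and the Laplace density does so with $s=3/2$.

### 2.3. Assumption on the noise

Fix $\gamma>1$, $\alpha\ge0$ and $\rho\in(0,1)$, and put $\rho_t=\rho\langle t\rangle^{-\alpha}$. The noise density belongs to
$$\mathcal G=\big\{g:\ (1-\rho_t)h(t)\le|g^*(t)|\le(1+\rho_t)h(t)\ \text{for all }t\big\}.\tag{2}$$
The reference $h$ is known and satisfies:

- (H4) $h=\lambda|g_0^*|$, where $g_0$ is a density with $|g_0^*(t)|\asymp\langle t\rangle^{-\gamma}$. On $[1,\infty)$, the function $g_0^*$ is $C^4$ and its first four derivatives are $O(t^{-\gamma})$. Moreover $|1/\lambda-1|<\rho$, and $\lambda=1$ if $\alpha>0$.

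The derivative condition concerns only the reference and is used only for lower bounds. Assumptions (H1) to (H4) hold in all statements.

For $\alpha=0$ and $g_0^*(t)=(1+t^2)^{-\gamma/2}$, the class (2) is exactly the ordinary smooth condition of Sacko (2024):
$$c_1'(1+t^2)^\gamma\le|g^*(t)|^{-2}\le c_1(1+t^2)^\gamma,\qquad \rho=\frac{\sqrt{c_1}-\sqrt{c_1'}}{\sqrt{c_1}+\sqrt{c_1'}},\tag{3}$$
with $c_1'<1<c_1$. The case $\alpha>0$ is a second-order condition on the decay of $|g^*|$.

For a signal class $\mathcal C$, the minimax risk is
$$R(\mathcal C)=\inf_{\hat\theta}\sup_{f\in\mathcal C,\ g\in\mathcal G}\mathbb E\big[(\hat\theta-\theta(f))^2\big].$$

### 2.4. Methodology

For an i.i.d. sample $Z_1,\dots,Z_m$ with density $p$, the statistic
$$U(t)=\frac1{m(m-1)}\sum_{i\ne j}\cos\big(t(Z_i-Z_j)\big)\tag{4}$$
is unbiased for $|p^*(t)|^2$. Let $U_Y$ and $U_\varepsilon$ be its versions for the two samples. Since $\theta(f)=\frac1{2\pi}\int|(f\star g)^*|^2/|g^*|^2$, we consider
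$$\hat\theta=\frac1{2\pi}\int_{|t|\le T_0}U_Y(t)\,\hat w(t)\,dt,\qquad T_0=n^{2/D},\tag{5}$$
where $\hat w$ is computed from the noise sample.

**The plug-in estimator.** Take for $1/\hat w(t)$ the projection of $U_\varepsilon(t)$ on the interval $[(1-\rho_t)^2h^2(t),(1+\rho_t)^2h^2(t)]$.

**The polynomial estimator.** For $g\in\mathcal G$, the quantity
$$y(t)=\frac{|g^*(t)|^2/h^2(t)-1-\rho_t^2}{2\rho_t}$$
lies in $[-1,1]$. With the Chebyshev polynomials $P_k(\cos\phi)=\cos k\phi$, the Poisson kernel gives
$$\frac1{|g^*(t)|^2}=\frac1{h^2(t)(1-\rho_t^2)}\Big(1+2\sum_{k\ge1}(-\rho_t)^kP_k(y(t))\Big).\tag{6}$$
We estimate each term without bias and give each its own cut-off. For $T\ge1$, set
$$\sigma_T=\frac{T^\gamma}{\sqrt M},\qquad v(T)=T^\alpha(\sigma_T\vee\sigma_T^2),\qquad N(T)=T\wedge n^2T^{-D}.\tag{7}$$
Here $v(T)$ is the noise level for estimating $y(T)$, and $N(T)$ is the effective number of frequencies over which one can average.

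For $k\ge1$, the ratio $v^{2k}/N$ is increasing. Let $T_k\ge1$ be the point at which it equals one:
$$T_k=\min_{p\in\{1,2\}}\ \min\Big\{M^{\frac{pk}{2k(p\gamma+\alpha)-1}},\ (n^2M^{pk})^{\frac1{2k(p\gamma+\alpha)+D}}\Big\}.\tag{8}$$
A tilde will indicate that $M$ is replaced by $\tilde M=M/\ell^8$.

Split the noise sample into $K=\lceil\ell/\log(1/\rho)\rceil$ blocks of size $\lfloor M/K\rfloor$. Define $\hat y_l(t)$ like $y(t)$, with $|g^*(t)|^2$ replaced by the statistic (4) of block $l$. If $y_{k,1},\dots,y_{k,k}$ are the zeros of $P_k$, then
$$\hat P_k(t)=2^{k-1}\prod_{l=1}^k\big(\hat y_l(t)-y_{k,l}\big)$$
is unbiased for $P_k(y(t))$. The polynomial estimator is (5) with
$$\hat w(t)=\frac1{h^2(t)(1-\rho_t^2)}\Big(1+2\sum_{k=1}^K(-\rho_t)^k\hat P_k(t)\,\mathbf 1_{|t|\le\tilde T_k}\Big).\tag{9}$$
For $M$ below a fixed constant, we use the estimator $0$ instead.

## 3. RATES OF CONVERGENCE

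### 3.1. Sobolev and Sobolev-Hermite balls

**Theorem 3.1.** *There is $L_0=L_0(s)$ such that, for $L\ge L_0$ and $\mathcal C=W^s(L)$ or $\mathcal C=W_H^s(L)$,*
$$R(\mathcal C)\asymp\frac1n+n^{-8s/D}+\frac1M+M^{-\frac{2s+\alpha}{\gamma+\alpha}}.$$
*The plug-in estimator attains this rate.*

In these balls, all the energy of $f$ at scale $T$ may lie near one frequency, so there is nothing to average. The envelope in $\mathcal F^s(L)$ prevents this.

### 3.2. Ordinary smooth signals

Define
$$\psi_k=\rho^{2k}\,T_k^{-4s-2k\alpha}\quad(k\ge0),\qquad\Psi(n,M)=\frac1n+\frac1M+\sup_{k\ge0}\psi_k.\tag{10}$$
The term $\psi_0=n^{-8s/D}$ is the nonparametric part of the known-noise rate.

**Theorem 3.2 (Main result).** *Let $s>0$ and $L\ge1$. There is a constant $C$ such that, for all $n,M\ge3$,*
$$C^{-1}(\log M)^{-C}\,\Psi(n,M)\le R(\mathcal F^s(L))\le C(\log M)^C\,\Psi(n,M).$$
*The polynomial estimator attains the upper bound.*

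**Corollary 3.3 (The case $\alpha=0$).** *Let $\alpha=0$ and $N_*=1\vee\big(M^{1/(2\gamma)}\wedge n^2M^{-D/(2\gamma)}\big)$. Then*
$$\Psi(n,M)\asymp\frac1n+n^{-8s/D}+\frac1M+M^{-2s/\gamma}\exp\Big(-\sqrt{\tfrac{8s}\gamma\log(1/\rho)\log N_*}\Big).$$
*In particular, if $L\ge1$, $s<\gamma/2$ and $n\ge M^{(D+1)/(4\gamma)}$, then as $M\to\infty$,*
$$R(\mathcal F^s(L))=M^{-2s/\gamma}\exp\Big(-\tfrac2\gamma\sqrt{s\log(1/\rho)\log M}+O(\log\log M)\Big).\tag{11}$$

Thus the ratio $c_1/c_1'$ of the constants in (3) enters the rate itself.

The risk is also not additive. Take $s<\gamma/2$ and $n\asymp M^\nu$ with $D/(4\gamma)<\nu<(D+1)/(4\gamma)$. The known-noise rate is then polynomially smaller than (11). Nevertheless, the risk exceeds (11) by at least a factor $\exp(c\sqrt{\log M})$ for large $M$.

**Corollary 3.4 (The case $\alpha>0$).** *Let $\alpha>0$ and $n\ge M^C$, with $C$ large enough. Then $\Psi(n,M)\asymp M^{-\mathsf e}$, where*
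$$\mathsf e=1\wedge\min_{k\ge1}\mathsf e_k,\qquad \mathsf e_k=\frac{4s+2k\alpha}{2\gamma+\max\{2\alpha-\frac1k,\ \alpha-\frac1{2k}\}}.$$
*If $s<\gamma/2$, then $\mathsf e>(2s+\alpha)/(\gamma+\alpha)$, and the minimizing $k$ tends to infinity as $\alpha\downarrow0$.*

The next result shows that plug-in estimators cannot achieve these gains.

**Proposition 3.5.** *Let $L\ge1$. Consider an estimator of the form (5) with any finite deterministic cut-off, where $\hat w(t)$ is a bounded measurable function of $t$ and $(e^{it\varepsilon_i'})_{i\le M}$. Suppose that, for each $|t|\ge M^{1/(2\gamma+2\alpha)}$, the values of $\hat w(t)$ lie in a deterministic interval of length $C_1\rho_t/h^2(t)$. Then its maximal risk over $\mathcal F^s(L)\times\mathcal G$ is at least $cM^{-(2s+\alpha)/(\gamma+\alpha)}$, where $c>0$ depends only on $C_1$ and the classes.*

This covers the plug-in estimator of Section 2.4. For $\alpha=0$, it also covers Neumann's truncation $\hat w=|\hat g^*|^{-2}\mathbf 1\{|\hat g^*|^2\ge1/M\}$, where $\hat g^*$ is the empirical characteristic function.

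| $\alpha$ | $1$ | $0.05$ | $0.02$ |
|---|---|---|---|
| plug-in exponent | 0.667 | 0.512 | 0.505 |
| minimax exponent $\mathsf e$ | 0.800 | 0.579 | 0.550 |
| minimizing $k$ | 1 | 2 | 3 |

TABLE 1. Exponents of $1/M$ on $\mathcal F^{1/2}(L)$ for a Laplace reference ($\gamma=2$) and large $n$.

## 4. ADAPTIVE ESTIMATION

The cut-offs depend on $s$. We remove this dependence with the method of Lepski (1990), and write $\Psi_s$ for (10).

Fix $0<s_0<s_1$ and $L\ge1$. Split both samples into $J=\lceil24\ell\rceil$ parts of equal size. Let $\bar\theta_s$ be a median of the $J$ polynomial estimators with parameter $s$. Put $r_s^2=\ell^{C_1}\Psi_s(n,M)$ and $\mathcal S=(s_0+\mathbb N/\ell)\cap[s_0,s_1]$, and select
$$\hat s=\max\big\{s\in\mathcal S:\ |\bar\theta_s-\bar\theta_{s'}|\le2r_{s'}\ \text{for all }s'\in\mathcal S,\ s'\le s\big\}.$$
Let $\hat\theta_{\rm ad}$ be the projection of $\bar\theta_{\hat s}$ on $[0,\sup_{\mathcal F^{s_0}(L)}\theta]$.

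**Theorem 4.1.** *Assume $M^{1/C_0}\le n\le M^{C_0}$ for a fixed $C_0$. If $C_1$ and $M$ are large enough, then for every $s\in[s_0,s_1]$,*
$$\sup_{f\in\mathcal F^s(L),\ g\in\mathcal G}\mathbb E\big[(\hat\theta_{\rm ad}-\theta(f))^2\big]\lesssim(\log M)^{C_1}\Psi_s(n,M).$$

## 5. CONCLUDING REMARKS

The cost of an unknown noise depends on how the spectrum of the signal is spread, and not only on its regularity. Three limitations remain.

- The powers of $\log M$ in Theorem 3.2 are not identified.
- The estimators use $h$, $\rho$ and $\alpha$. Super smooth noises and orders $\gamma\le1$ are not covered.
- The class $\mathcal G$ imposes no moment condition, and our lower bounds use noises with Cauchy-type tails.

## 6. PROOFS

### 6.1. Two preliminary lemmas

**Lemma 6.1.** *Let $U$ be given by (4), with $|p^*(t)|\lesssim\langle t\rangle^{-\gamma}$. Put*
$$d(t)=2\Big(\frac{|p^*(t)|}{\sqrt m}+\frac1m\Big),\qquad \omega(t,u)=1\wedge\big(|p^*(t-u)|+|p^*(t+u)|+|p^*(t)p^*(u)|\big).$$
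*Then $|\mathrm{Cov}(U(t),U(u))|\le d(t)d(u)\omega(t,u)$. Moreover, $\iint|A(t)A(u)|\,\omega(t,u)\,dt\,du\lesssim\int A^2$ for every real function $A$.*

*Proof.* Let $\xi_i(t)=e^{itZ_i}-p^*(t)$. Then $|\mathbb E\,\xi_i(t)\xi_i(\pm u)|\le\omega(t,u)$, and
$$U(t)-|p^*(t)|^2=\frac2m\sum_i\mathrm{Re}\big(\overline{p^*(t)}\xi_i(t)\big)+\frac1{m(m-1)}\sum_{i\ne j}\xi_i(t)\overline{\xi_j(t)}.$$
The two sums are uncorrelated. Their covariances are bounded in absolute value by $4|p^*(t)p^*(u)|\omega/m$ and $2\omega^2/(m(m-1))$ respectively. This proves the first claim. Since $\gamma>1$, we have $\sup_t\int\omega(t,u)\,du\lesssim1$, and Schur's test gives the second. ∎

For $k\ge1$, put $F_k(T)=\rho_T^{2k}T^{-4s}v(T)^{2k}/N(T)$. Call $k$ *active* if $\psi_k>M^{-1}\vee\psi_0$.

**Lemma 6.2.** *The following hold for real $n,M\ge1$ and integers $k\ge1$.*

1. *$F_k(T)\le M^{-1}\vee\psi_k$ for $1\le T\le T_k$.*
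2. *$T_0\wedge T_k\le T_1\le M$.*
3. *If $k$ is active, then $v(T_k)\ge1$, $M^{1/(2\gamma+2\alpha)}\le T_k\le T_0$, $k\alpha\le\gamma+\alpha$ and $k\le C\log M$.*
4. *If $1\le n'\le n\le\Lambda n'$ and $1\le M'\le M\le\Lambda M'$, then $\Psi(n',M')\le C\Lambda^C\Psi(n,M)$.*

*Proof.* (1) The function $\log F_k$ is convex in $\log T$, with $F_k(1)\le1/M$ and $F_k(T_k)=\psi_k$.

(2) At $T=T_0\wedge T_k$, we have $N\ge1$ and $v^{2k}\le N$. Hence $v^2\le N$, that is, $T\le T_1$. The bound $T_1\le M$ follows from (8).

(3) The inequality $\psi_k>\psi_0$ forces $T_k\le T_0$. Thus $v(T_k)^{2k}=N(T_k)\ge1$, which implies $T_k^{\gamma+\alpha}\ge\sqrt M$. Therefore $M^{-1}<\psi_k\le\rho^{2k}M^{-k\alpha/(\gamma+\alpha)}$, and both bounds on $k$ follow.

(4) By (8), each $T_k$ changes by a factor at most $\Lambda$, and so does $T_0$. Hence $\psi_k$ changes by a factor at most $\Lambda^{4s+2k\alpha}$. For indices that are active at $(n',M')$, part (3) bounds $k\alpha$. The other indices contribute at most $1/M'\vee\psi_0(n')$. ∎

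### 6.2. Proof of Theorem 3.1: upper bound

Put $b(t)=h^{-4}(t)\big(|f^*g^*|^2(t)/n+n^{-2}\big)$. For any weight $\hat w$ built from the noise sample, Lemma 6.1 gives
$$\mathbb E\,\mathrm{Var}\Big(\int U_Y\hat w\ \Big|\ \varepsilon'\Big)\lesssim\int b\,h^4\,\mathbb E\hat w^2.\tag{12}$$
On all three signal classes, $\int|f^*|^2\langle t\rangle^{2s-1/2}\lesssim1$ and $\int_{|t|>T}|f^*|^2\lesssim T^{-2s}$ for $T\ge1$. Since $n=T_0^{2s+2\gamma+1/2}$,
$$\int_{|t|\le T_0}b\lesssim\frac{T_0^{(2\gamma-2s+1/2)_+}}n+\frac{T_0^{4\gamma+1}}{n^2}\lesssim\frac1n+\psi_0.\tag{13}$$

The plug-in weight satisfies $h^2\hat w\lesssim1$. So the conditional variance and the squared truncation bias are both $O(n^{-1}+\psi_0)$.

The remaining error is $\frac1{2\pi}\int_{|t|\le T_0}|f^*|^2(\hat w|g^*|^2-1)$. The projection and Lemma 6.1 give
$$\big\|\hat w(t)|g^*(t)|^2-1\big\|_{L^2(\mathbb P)}\lesssim\rho_t\wedge\sigma_{\langle t\rangle}.$$
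By Minkowski's inequality, this error has $L^2(\mathbb P)$ norm at most a constant times
$$\sup_{T\ge1}T^{-2s}\big(T^{-\alpha}\wedge\sigma_T\big)\le M^{-1/2}+M^{-\frac{2s+\alpha}{2\gamma+2\alpha}}.\qquad∎$$

### 6.3. Proof of Theorem 3.2: upper bound

We may assume that $M$ is large.

**Bias.** By (6), and since $\rho^K\le1/M$,
$$|\mathbb E\hat\theta-\theta(f)|\lesssim T_0^{-2s}+\sum_{k=1}^K\int_{|t|>\tilde T_k}|f^*|^2\rho_t^k\,dt+\rho^K\lesssim K\,\tilde\Psi^{1/2}.$$

**Covariance of $\hat P_k$.** The processes $\delta_l=\hat y_l-y$ are i.i.d. and centred. By Lemma 6.1,
$$|\mathrm{Cov}(\delta_l(t),\delta_l(u))|\le CK^2v(\langle t\rangle)v(\langle u\rangle)\,\omega(t,u).$$
Expanding the product gives
$$\hat P_k=\sum_{S\subset\{1,\dots,k\}}p_S(y)\prod_{l\in S}\delta_l,\qquad p_S(y)=\frac{P_k(y)}{\prod_{l\in S}(y-y_{k,l})}.$$
By Markov's inequality (A.1) and the mean value theorem, removing a zero located in $[-1,1]$ multiplies the supremum norm on $[-1,1]$ by at most $k^2$. Thus $|p_S(y)|\le k^{2|S|}$.

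Products indexed by different sets $S$ are uncorrelated, and there are at most $k^j$ sets of size $j$. Also $\omega\le1$, and $CK^{7/2}v\le\ell^4v\le\tilde v$ for large $M$. With $V_k(t)=\tilde v(\langle t\rangle)\vee\tilde v(\langle t\rangle)^k$, we obtain
$$|\mathrm{Cov}(\hat P_k(t),\hat P_k(u))|\le kV_k(t)V_k(u)\,\omega(t,u),\qquad\mathbb E\hat P_k^2(t)\le1+kV_k^2(t).$$

**Variance.** Write $\hat\theta=\sum_{k=0}^K\hat\theta_k$ according to (9). By (12) and (13), $\mathrm{Var}\,\hat\theta_0\lesssim n^{-1}+\psi_0$. For $k\ge1$, condition on the noise sample and use (12), (13) and Lemma 6.1:
$$\mathrm{Var}\,\hat\theta_k\lesssim\frac1n+\psi_0+k\int_{|t|\le T_0\wedge\tilde T_k}\rho_t^{2k}V_k^2(t)\big(|f^*(t)|^4+b(t)\big)\,dt.$$
With $T=\langle t\rangle$, the envelope gives
$$|f^*|^4+b\lesssim T^{-4s-2}+\frac{T^{4\gamma}}{n^2}\lesssim\frac{T^{-4s-1}}{N(T)}.$$
The integrand is therefore $O\big(T^{-1}(\tilde F_1(T)\vee\tilde F_k(T))\big)$. By parts (1) and (2) of Lemma 6.2, it is $O(\tilde\Psi/T)$, and the domain lies in $[-M,M]$. Hence $\mathrm{Var}\,\hat\theta_k\lesssim K\ell\,\tilde\Psi$.

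Summing standard deviations bounds the risk by $C\ell^4\tilde\Psi$. Part (4) of Lemma 6.2 completes the proof. ∎

### 6.4. Tools for the lower bounds

**Base noise.** Let $\mathsf c(x)=1/(\pi(1+x^2))$. The density $g_0$ is continuous because $g_0^*$ is integrable. Choose a density $b_0\in C_c^\infty$ supported in an interval where $g_0$ is bounded below, and put $g_1=g_0+\eta_0(\mathsf c-b_0)$. For small $\eta_0>0$, this is a density with $g_1\ge\eta_0\mathsf c$, and
$$|g_1^*/g_0^*-1|\lesssim\langle t\rangle^{-\alpha-1},\qquad\big||g_1^*|/h-1\big|\le\rho'\langle t\rangle^{-\alpha}\quad\text{for some }\rho'<\rho.\tag{14}$$
The function $g_1^*$ also satisfies the derivative bounds of (H4).

**Base signal.** Fix an integer $\nu\ge s/2$ and put $q=\nu+1$. Let $f_1$ be the density proportional to
$$\mathrm{sinc}^{2q}\Big(\frac x{2q}\Big)+\mathrm{sinc}^{2q}\Big(\frac x{2q}+\frac\pi2\Big),\qquad \mathrm{sinc}\,x=\frac{\sin x}x.$$
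Then $f_1^*$ is supported in $[-1,1]$, $f_1\asymp(1+x^2)^{-q}$, and every derivative of $f_1$ is $O(|x|^{-2q})$.

The operator $\mathsf H=-d^2/dx^2+x^2$ has eigenvalues $2i+1$ on the Hermite basis, and $\mathsf H^\nu f_1\in\mathbb L^2$. We can thus choose $L_0$ so that $f_1\in W^s(L_0/4)\cap W_H^s(L_0/4)$. Also $f_1\in\mathcal F^s(1)$. Finally, fix $\eta\in(0,1)$ such that $g_1\ge2\eta\mathsf c$ and $f_1\star g_1\ge\eta\mathsf c$.

**Frequency cells.** Let $\zeta$ be a complex $C^4$ function with compact support in $(0,1)$, and let $j\ge2$ be an integer. Denote by $[\zeta]_j$ the real function with Fourier transform $\zeta(t-j)+\overline{\zeta(-t-j)}$. It has integral zero. Integration by parts and Plancherel's identity give
$$|[\zeta]_j(x)|+j^{-1}|[\zeta]_j'(x)|\lesssim\frac{\|\zeta\|_{C^4}}{(1+x^2)^2},\qquad\int\frac{\big(\sum_j[\zeta_j]_j\big)^2}{\mathsf c}=\sum_j\|\zeta_j\|_{\mathbb H}^2.\tag{15}$$
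Here $\mathbb H=H_0^1([0,1];\mathbb C)$ is viewed as a real Hilbert space, with $\|\zeta\|^2_{\mathbb H}=\int(|\zeta|^2+|\zeta'|^2)$.

Fix nonzero smooth functions $\chi_1,\chi_2,\tau_0,\tau_1$ with values in $[0,1]$ and compact support in $(0,1)$, such that:

- $\int\chi_1^2=\int\chi_2^2$;
- $\tau_1=1$ on the support of $\chi_1$, and $\tau_1=0$ on that of $\chi_2$;
- $\tau_0=1$ on the supports of $\tau_1$ and $\chi_2$.

**Perturbations of the signal.** Let $u=\sum_{j\in I}[z_j\chi_{B_j}]_j$, where $I\subset[T,2T)$, $B_j\in\{1,2\}$, and the complex numbers $z_j$ satisfy $|z_j|\le a$. The operator $\mathsf H$ commutes with the Fourier transform, so $\|\mathsf H^\nu u\|_2\lesssim T^{2\nu}a|I|^{1/2}$. Hölder's inequality then gives
$$\sum_ii^sa_i^2(u)+\int|u^*|^2\langle t\rangle^{2s}dt\lesssim|I|a^2T^{2s}.\tag{16}$$
The function $u$ is the real part of a sum of two products of a fixed Schwartz function and a trigonometric polynomial. Hence $|u|\lesssim af_1$ when $|I|=1$.

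If the $z_j$ are multiplied by independent symmetric signs, (A.2) gives $|u|\lesssim a\sqrt{T\log T}\,f_1$ with probability tending to one as $T\to\infty$. In particular, $f_1+u$ is a density with probability tending to one when $a\lesssim T^{-s-1/2}$.

**Reduction to Gaussian observations.** A *Gaussian shift with mean* $\vartheta\in\mathbb H$ is the observation of $\vartheta$ in standard white noise $\mathsf W$ on $\mathbb H$. Its likelihood ratio with respect to mean zero is $p_\vartheta=\exp(\mathsf W(\vartheta)-\|\vartheta\|_{\mathbb H}^2/2)$.

**Lemma 6.3.** *Fix $\delta>0$ and let $T,m\to\infty$. Let $p\ge\eta\mathsf c$ be a density, which may vary with $T$ and $m$. Let $\zeta_j$, $T\le j<2T$, be independent centred random functions as above, with $\|\zeta_j\|_{C^4}\le A$. Assume*
$$A\le T^{-1-\delta},\qquad mA^4T^2\to0.$$
*Given $\zeta$, observe independent Gaussian shifts with means $\eta^{-1}\sqrt m\,\zeta_j$. There is a randomization of these observations, independent of the law of $\zeta$, whose output is within total variation distance $\mathrm{err}(\zeta)$ of an $m$-sample from $p+\sum_j[\zeta_j]_j$, with $\mathbb E\,\mathrm{err}(\zeta)\to0$. Here $\mathrm{err}=1$ if this function is not a density.*

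*Proof.* Put $u=\sum_j[\zeta_j]_j$. Since $p+u=(p-\eta\mathsf c)+\eta(\mathsf c+u/\eta)$, it suffices to produce an $m$-sample from $\mathsf c+u/\eta$.

The substitution $x=\tan(\pi(w-\frac12))$ turns this function into $1+z(w)$ on $[0,1]$, where $z=\sum_jz_j$ and $z_j(w)=[\zeta_j]_j(x)/(\eta\mathsf c(x))$. By (15),
$$z_j(0)=0,\qquad|z_j|\lesssim A,\qquad|z_j'|\lesssim AT.$$
Choose $\frac12<b<b'<1\wedge(\frac12+\delta)$. By Hoeffding's inequality, every $L^r(\mathbb P)$ norm of $z(w)-z(w')$ is at most $C_rAT^{1/2+b'}|w-w'|^{b'}$. Kolmogorov's criterion gives
$$\mathbb E\|z\|_{C^b}\lesssim AT^{1/2+b'}\to0.$$
So with probability tending to one, $1+z$ is a density bounded below by $1/2$ that lies in a fixed Hölder ball of exponent $b$.

By (A.3), the sample can then be produced, up to $o(1)$ in total variation, from white noise with drift $2\sqrt m\sqrt{1+z}$. Replacing this drift by $2\sqrt m+\sqrt m\,z$ costs at most $2\sqrt m\|z^2\|_2$. The expectation of this cost is $O(\sqrt{mA^4T^2})$.

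Finally, (15) shows that $(\zeta_j)\mapsto\eta z$ is a linear isometry into $\mathbb L^2[0,1]$. White noise with drift $\sqrt m\,z$ is therefore equivalent to the stated Gaussian shifts. ∎

### 6.5. Proof of Theorem 3.1: lower bound

The two-point constructions follow the idea of Neumann (1997) for the noise term. The sign mixture is of the type used by Butucea (2007). Below, $c>0$ is a small constant.

**The term $1/n$.** Take $g=g_1$ and $f=f_1+a[\chi_1]_2$, with $a=c$ or $a=c(1+n^{-1/2})$. The two signals are at $\chi^2$ distance $O(c^2/n)$, and their functionals differ by order $n^{-1/2}$.

**The terms in $M$.** For $j\ge2$, put $a=cj^{-s}$ and $\delta=c(j^{-\alpha}\wedge j^\gamma/\sqrt M)$. Compare the pairs
$$\big(f_1+a[\chi_1]_j,\ g_1\big)\qquad\text{and}\qquad\Big(f_1+\frac a{1+\delta}[\chi_1]_j,\ g_1+\delta[g_1^*(j+\cdot)\tau_1]_j\Big).$$
Both are admissible by (14), (15) and (16), and they give the same law to $Y$. By (15), the two noises are at $\chi^2$ distance $O(c^2/M)$. The functionals differ by order $j^{-2s}\delta$.

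Le Cam's two-point bound with $j=2$ gives $1/M$. With $j\asymp M^{1/(2\gamma+2\alpha)}$, it gives $M^{-(2s+\alpha)/(\gamma+\alpha)}$.

**The term $\psi_0$.** We may assume $n$ large. Take $g=g_1$, $T=\lceil T_0\rceil$ and $a=cT^{-s-1/2}$. Compare $f_1$ with
$$f_1+a\sum_{T\le j<2T}S_j[\chi_1]_j,$$
where the $S_j$ are independent symmetric signs. The latter is admissible with probability tending to one. The functionals differ by a deterministic amount of order $T^{-2s}$.

Apply Lemma 6.3 with $p=f_1\star g_1$ and $m=n$. The Gaussian means are $S_j\vartheta_j$, with $\|\vartheta_j\|_{\mathbb H}^2\lesssim na^2T^{-2\gamma}$. The $\chi^2$ distance between the Gaussian mixture and the null is
$$\prod_j\cosh\big(\|\vartheta_j\|_{\mathbb H}^2\big)-1\le\exp\big(Cc^4n^2T^{-D}\big)-1,$$
which is small. Hence the risk is at least of order $T^{-4s}\asymp\psi_0$. ∎

Except for the one with $j\asymp M^{1/(2\gamma+2\alpha)}$, these constructions also lie in $\mathcal F^s(1)$. Therefore
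$$R(\mathcal F^s(L))\gtrsim n^{-1}+M^{-1}+\psi_0.\tag{17}$$

### 6.6. Proof of Theorem 3.2: lower bound

By (17), it suffices to show that $R(\mathcal F^s(L))\gtrsim\ell^{-C}\psi_k$ for every active $k$ and large $M$. All terms $o(1)$ below are uniform in $n$ and $k$ as $M\to\infty$.

**Step 1. Choice of the frequency band.** Put $\Lambda=\ell^{13}$. Suppose first that $k\ge2$ and $T_k\rho_{T_k}^{2k-2}<\Lambda^{2k\alpha}$. Since $v(T_k)\ge1$ and $N(T_k)\le T_k\le T_1$, Lemma 6.2 gives
$$\psi_k\le\Lambda^{2k\alpha}T_k^{-4s-1}\rho_{T_k}^2\le\Lambda^{2k\alpha}F_1(T_k)\le\ell^C(M^{-1}\vee\psi_1).$$
This case thus reduces to (17) and the case $k=1$. From now on, either $k=1$ or $T_k\rho_{T_k}^{2k-2}\ge\Lambda^{2k\alpha}$.

Set
$$T=\lceil\Lambda T_k\rceil,\qquad r=(1-1/\ell)\rho_{2T},\qquad a=cT^{-s-1/2}.$$
By Lemma 6.2, $M^{1/(2\gamma+2\alpha)}\le T\le M^2$, and
$$r^k\asymp\rho_T^k,\qquad Tr^{2k-2}\gtrsim\Lambda,\qquad v(T)\ge\Lambda,\qquad N(T)v(T)^{-2k}\le\Lambda^{-k}.\tag{18}$$
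The last bound holds because $v^{2k}/N$ equals one at $T_k$ and grows at least like $T^{2k\gamma-1}$, with $2k\gamma-1\ge k$.

**Step 2. The two priors.** Let $\Omega$ have density proportional to $\prod_{i\ge1}\mathrm{sinc}^2(i^{-3/2}x/12)$, a classical construction (Ingham, 1934). Its characteristic function vanishes outside $[-\frac12,\frac12]$, because $\sum_i i^{-3/2}<3$. The first $\lfloor(|x|/24)^{2/3}\rfloor$ factors are at most $1/4$, so $\mathbb Ee^{\sqrt{|\Omega|}}<\infty$.

We distinguish two cases.

- Case A: $\sigma_T\le\ell^4$. Set $\Omega_j=0$.
- Case B: $\sigma_T>\ell^4$. Draw $\Omega_j$ from the law of $\Omega$ conditioned on $|\Omega|\le\ell^3$.

The cells $T\le j<2T$ are independent. In each cell, draw independently $\Omega_j$, a uniform angle $\phi_j$ and a symmetric sign $S_j$. Under the prior $\pm$, draw $B_j\in\{1,2\}$ with
$$\mathbb P_\pm(B_j=1\mid\phi_j,\Omega_j,S_j)=\frac{1\pm\cos k\phi_j}2.$$
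The laws of $(\phi_j,\Omega_j)$ and of $(B_j,S_j)$ are the same under both priors. Only their dependence changes.

Define
$$\mu_j(t)=\lambda^{\tau_0(t)}e^{i\Omega_j\tau_0(t)}\big(1+re^{i\phi_j}\tau_1(t)\big),$$
$$g=g_1+\sum_j\big[g_1^*(j+\cdot)(\mu_j-1)\big]_j,\qquad f=f_1+\sum_j\big[aS_j\chi_{B_j}/\mu_j\big]_j.$$
On cell $j$, we have $g^*(j+t)=g_1^*(j+t)\mu_j(t)$. Consequently
$$f\star g=f_1\star g_1+\sum_j\big[aS_j\,g_1^*(j+\cdot)\chi_{B_j}\big]_j.\tag{19}$$
Thus the law of $Y$ depends only on the $(B_j,S_j)$, and the noise law depends only on the $(\phi_j,\Omega_j)$.

We check admissibility. By (15), $|g-g_1|\lesssim\ell^{12}T^{1-\gamma}\mathsf c=o(1)\,\mathsf c$, so $g$ is a density. On the cells,
$$\frac{|g^*|}h=\big(1+O(T^{-\alpha-1})\big)\,\lambda^{\tau_0-1}\,|1+re^{i\phi_j}\tau_1|.$$
Where $\tau_0=1$, this lies in the range allowed by (2), by the choice of $r$. Elsewhere $\tau_1=0$, and $\lambda^{\tau_0-1}$ lies between $1/\lambda$ and $1$. By (H4) and (14), $g\in\mathcal G$.

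The multiplier $\mu_j$ is constant on the support of each $\chi_i$, and its modulus is bounded below. By Section 6.4, $f\in\mathcal F^s(1)$ with probability $1-o(1)$, provided $c$ is small.

**Step 3. Separation of the functional.** By Plancherel's identity,
$$\int f^2=\int f_1^2+\frac{a^2\int\chi_1^2}{\pi\lambda^2}\sum_j\Big(1+\mathbf 1_{B_j=1}\big(|1+re^{i\phi_j}|^{-2}-1\big)\Big).$$
The Poisson kernel gives $\mathbb E[\cos(k\phi)\,|1+re^{i\phi}|^{-2}]=(-r)^k/(1-r^2)$. The two prior means of $\int f^2$ therefore differ by
$$\Delta\asymp Ta^2r^k.$$
The two prior variances are $O(Ta^4r^2)$, which is $o(\Delta^2)$ by (18).

**Step 4. Reduction to independent cells.** Let $\bar\mu=\mathbb E\mu_j$. Apply Lemma 6.3 to the noise sample, with
$$p=\mathbb Eg\ge\eta\mathsf c,\qquad\zeta_j=g_1^*(j+\cdot)(\mu_j-\bar\mu).$$
In Case A, we have $v(T)\le\ell^4T^\alpha\sigma_T$, and hence
$$r/\sigma_T\le\ell^4/v(T)=o(1).\tag{20}$$
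There we may take $A=CrT^{-\gamma}$, so that $MA^2\lesssim1$. In Case B, take $A=C\ell^{12}T^{-\gamma}$ and use $M\le T^{2\gamma}$. In both cases $MA^4T^2\lesssim\ell^{48}T^{2-2\gamma}=o(1)$.

The noise sample can thus be simulated from Gaussian shifts $V_j$ with means $\vartheta_j=\eta^{-1}\sqrt M\zeta_j$.

For the $Y$ sample, put $\beta^2=nT^{-2s-2\gamma-1}$, so that $N(T)=T(1\wedge\beta^4)$.

- If $\beta>1$, let $W_j=(B_j,S_j)$. By (19), the sample can be simulated from the $W_j$.
- If $\beta\le1$, apply Lemma 6.3 to (19) with $A\asymp aT^{-\gamma}$. Here $nA^2\lesssim1$, and $n\ge T_k\to\infty$. The sample can be simulated from Gaussian shifts $W_j$ with means $S_j\vartheta'_{j,B_j}$ of norm $O(\beta)$.

The simulation is the same under both priors, and its mean total variation error is $o(1)$. Under each prior, the pairs $(V_j,W_j)$ are independent across cells.

**Step 5. The distance in one cell.** We drop the index $j$. Let $q_1,q_2$ be the densities of $W$ given $B=1,2$, and put
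$$\bar q=\frac{q_1+q_2}2,\qquad\check q=\frac{q_1-q_2}2,\qquad\bar p=\mathbb E\,p_\vartheta,\qquad\check p=\mathbb E[\cos(k\phi)\,p_\vartheta].$$
The densities of $(V,W)$ under the two priors are $\bar p\bar q\pm\check p\check q$. Their squared Hellinger distance therefore satisfies
$$H^2\le2\int\frac{\check p^2}{\bar p}\int\frac{\check q^2}{\bar q}.\tag{21}$$

The second integral is at most one. If $\beta\le1$, the likelihood ratios $q_i$ with respect to mean zero are bounded below, and $\int(q_i-1)^2=\cosh(\|\vartheta_i'\|_{\mathbb H}^2)-1\lesssim\beta^4$. In all cases,
$$\int\check q^2/\bar q\lesssim1\wedge\beta^4.\tag{22}$$

For the first integral, we shall see that $\|\vartheta\|_{\mathbb H}\le1$. Since $\mathbb E\vartheta=0$, Jensen's inequality gives $\bar p\ge e^{-1/2}$. Also $\int p_\vartheta p_{\vartheta'}=e^{\langle\vartheta,\vartheta'\rangle}$. Expanding the exponential yields
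$$\int\frac{\check p^2}{\bar p}\le e^{1/2}\sum_{m\ge0}\frac{\|\mathsf M_m\|^2}{m!},\qquad\mathsf M_m=\mathbb E\big[\cos(k\phi)\,\vartheta^{\otimes m}\big].\tag{23}$$

Write $\vartheta=\vartheta^{(0)}+r\vartheta^{(1)}$, where
$$\vartheta^{(0)}=\eta^{-1}\sqrt M\,g_1^*(j+\cdot)\big(\lambda^{\tau_0}e^{i\Omega\tau_0}-\bar\mu\big),\qquad\vartheta^{(1)}=\eta^{-1}\sqrt M\,g_1^*(j+\cdot)\,\lambda e^{i(\Omega+\phi)}\tau_1.$$
In the expansion of $\vartheta^{\otimes m}$, every term with fewer than $k$ factors $\vartheta^{(1)}$ vanishes when integrated against $\cos k\phi$.

*Case A.* Here $\vartheta^{(0)}=0$, and $\|\vartheta\|_{\mathbb H}\le C\ell^4/v(T)=o(1)$ by (20). Only the terms $m\ge k$ contribute to (23). Their sum is $O\big((C\ell^8/v(T)^2)^k\big)$.

*Case B.* Both $\vartheta^{(0)}$ and $\vartheta^{(1)}$ have norm at most $\epsilon=C\ell^3/\sigma_T=o(1)$. Hence $\|\mathsf M_m\|\le r^k(2\epsilon)^m$. Since $v(T)=T^\alpha\sigma_T^2$, the terms $m\ge2k$ contribute
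$$O\big(r^{2k}(2\epsilon)^{4k}\big)=O\big((C\ell^{12}/v(T)^2)^k\big).$$

The random phase removes the terms $m<2k$. To see this, first give $\Omega$ its unconditioned law, keeping $\bar\mu$ fixed. For $e\in\mathbb H$:

- $\langle\vartheta^{(0)},e\rangle$ is an integral of the functions $e^{iy\Omega}$ and $\Omega e^{iy\Omega}$ against finite measures on $y\in[-1,1]$;
- $\langle\vartheta^{(1)},e\rangle$ is a linear combination of $e^{\pm i(\Omega+\phi)}$.

Consider a product of $m$ such factors, integrated against $\cos k\phi$. A surviving term contains $e^{\pm ik\Omega}$ and at most $m-k\le k-1$ factors of the first kind. Its expectation is thus a superposition of quantities $\mathbb E[\Omega^le^{iy\Omega}]$ with $|y|\ge1$. These are derivatives of the characteristic function of $\Omega$ outside its support, so they vanish. Hence $\mathsf M_m=0$ for $m<2k$ under the unconditioned law.

It remains to account for the conditioning. On $\{|\Omega|>\ell^3\}$, we have $\|\vartheta\|_{\mathbb H}\le|\Omega|$. Since $m<2k\le C\ell$, we also have $|\Omega|^m\le e^{\sqrt{|\Omega|}/2}$ there. Under the conditioned law, it follows that
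$$\|\mathsf M_m\|\le2\,\mathbb E\big[e^{\sqrt{|\Omega|}/2}\mathbf 1_{|\Omega|>\ell^3}\big]\lesssim e^{-\ell^{3/2}/2},\qquad m<2k.$$

In both cases, we have proved
$$\int\frac{\check p^2}{\bar p}\lesssim\Big(\frac{C\ell^{12}}{v(T)^2}\Big)^k+e^{-\ell^{3/2}}.\tag{24}$$

**Step 6. Conclusion.** Sum (21) over the $T$ cells and use (18), (22) and (24). The squared Hellinger distance between the two laws of $(V_j,W_j)_j$ is at most a constant times
$$N(T)\Big(\frac{C\ell^{12}}{v(T)^2}\Big)^k+Te^{-\ell^{3/2}}\le\Big(\frac C\ell\Big)^k+M^2e^{-\ell^{3/2}}=o(1).$$

Let $\hat\theta$ have maximal risk $R$. Apply it to the simulated samples, and select the prior whose mean of $\int f^2$ is nearer to $\hat\theta$. By Steps 2 to 4 and Chebyshev's inequality, each error probability of this test is at most $16R/\Delta^2+o(1)$. Their sum is at least $1-o(1)$. Therefore
$$R\gtrsim\Delta^2\asymp T^{-4s}\rho_T^{2k}\gtrsim\Lambda^{-4s-2k\alpha}\psi_k\ge\ell^{-C}\psi_k.\qquad∎$$

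### 6.7. Proofs of Corollaries 3.3 and 3.4

Let $\alpha=0$ and $T_*=M^{1/(2\gamma)}$. If $N(T_*)\le1$, then $T_*\ge T_0$ and all $T_k\ge T_0$. In that case $M^{-2s/\gamma}$ and all the $\psi_k$ are at most $\psi_0$, and the claim follows.

Otherwise, write $T_k=T_*e^{x_k}$ with $x_k>0$. Then $v(T_k)=e^{2\gamma x_k}$ and $N_*e^{-Dx_k}\le N(T_k)\le N_*e^{x_k}$. Hence
$$\frac{\log N_*}{4k\gamma+D}\le x_k\le\frac{\log N_*}{4k\gamma-1},\qquad\psi_k=M^{-2s/\gamma}\exp\big(-4sx_k-2k\log(1/\rho)\big).$$
Shifting $k$ by a bounded amount changes $2k\log(1/\rho)$ by $O(1)$. It follows that
$$\min_{k\ge1}\big(4sx_k+2k\log(1/\rho)\big)=\inf_{\xi>0}\Big(\frac{s\log N_*}{\gamma\xi}+2\xi\log(1/\rho)\Big)+O(1).$$
The infimum equals $\sqrt{(8s/\gamma)\log(1/\rho)\log N_*}$. Under the conditions of (11), $N_*=T_*$ and the other terms of $\Psi$ are polynomially smaller. This proves Corollary 3.3.

Now let $\alpha>0$ and $n\ge M^C$. For large $C$, we have $n^{-1}+\psi_0\le2/M$, and $N(T)=T$ on $[1,M]$. Then (8) gives $\psi_k=\rho^{2k}M^{-\mathsf e_k}$ for $k\ge1$. Moreover $\mathsf e_k\to\infty$ as $k\to\infty$, and
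$$\mathsf e_k>\frac{4s+2\alpha}{2\gamma+2\alpha}\quad\text{for every }k.$$
As $\alpha\downarrow0$, each fixed $\mathsf e_k$ tends to $4s/(2\gamma-1/(2k))>2s/\gamma$, whereas $\min_k\mathsf e_k\to2s/\gamma$. So the minimizer tends to infinity. This proves Corollary 3.4. ∎

### 6.8. Proof of Proposition 3.5

Set $\hat w=0$ beyond the cut-off. Put $T=\lceil C_2M^{1/(2\gamma+2\alpha)}\rceil$ with $C_2$ large, $a=cT^{-s-1/2}$ and $\delta=cT^{-\alpha}$. By Section 6.4, we can fix signs $S_j$ such that
$$f=f_1+a\sum_{T\le j<2T}S_j[\chi_1]_j\in\mathcal F^s(1).$$
Define
$$f'=f_1+\frac{f-f_1}{1+\delta},\qquad g'=g_1+\delta\sum_{T\le j<2T}[g_1^*(j+\cdot)\tau_1]_j.$$
Then $f'\in\mathcal F^s(1)$ and $g'\in\mathcal G$. Also $f\star g_1=f'\star g'$ and $f_1\star g_1=f_1\star g'$.

Let $\mathsf b(f,g)$ denote the bias of the estimator. The low frequencies cancel in the double difference
$$\mathsf b(f,g_1)-\mathsf b(f_1,g_1)-\mathsf b(f',g')+\mathsf b(f_1,g')=\frac1{2\pi}\int_{|t|>1}|f^*g_1^*|^2\big(\mathbb E_{g_1}\hat w-\mathbb E_{g'}\hat w\big)dt-\big(\theta(f)-\theta(f')\big).$$
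The difference $\theta(f)-\theta(f')$ is of order $\delta Ta^2$.

For $T<|t|<2T$, the law of $t\varepsilon'$ modulo $2\pi$ has Fourier coefficients $g^*(lt)$, $l\in\mathbb Z$. Under $g_1$, its density is at least $1/(4\pi)$, because $\gamma>1$ and $T$ is large. Passing to $g'$ changes only the coefficients $l=\pm1$, by $O(\delta T^{-\gamma})$. The two laws of $(e^{it\varepsilon_i'})_{i\le M}$ are thus at total variation distance $O(\sqrt M\delta T^{-\gamma})$.

The integral is therefore
$$O\big(Ta^2\rho_T\sqrt M\delta T^{-\gamma}\big)=O\big(C_2^{-\gamma}\delta Ta^2\big).$$
For large $C_2$, one of the four biases is at least of order $\delta Ta^2\asymp T^{-2s-\alpha}$. ∎

### 6.9. Proof of Theorem 4.1

By (8), $\Psi_s$ is nonincreasing in $s$. Under the assumption on $n$, it changes by a bounded factor when $s$ changes by at most $1/\ell$. The constants in Section 6.3 are uniform on $[s_0,s_1]$.

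Let $f\in\mathcal F^s(L)$, and let $\bar s$ be the largest point of $\mathcal S$ not exceeding $s$. For $s'\le\bar s$, we have $f\in\mathcal F^{s'}(L)$. By Theorem 3.2 and part (4) of Lemma 6.2, each of the $J$ estimators defining $\bar\theta_{s'}$ has risk at most $r_{s'}^2/4$, provided $C_1$ is large. Chebyshev's and Hoeffding's inequalities give
$$\mathbb P\big(|\bar\theta_{s'}-\theta(f)|>r_{s'}\big)\le e^{-J/8}\le M^{-3}.$$
Outside an event of probability $O(\ell M^{-3})$, none of these deviations occurs. Then $\hat s\ge\bar s$, and $|\bar\theta_{\hat s}-\theta(f)|\le3r_{\bar s}\lesssim r_s$. On the exceptional event, the loss is bounded. ∎

## APPENDIX A. EXTERNAL RESULTS

**A.1. Markov's inequality.** A real polynomial $P$ of degree at most $k$ satisfies $\sup_{[-1,1]}|P'|\le k^2\sup_{[-1,1]}|P|$.

**A.2. Salem-Zygmund inequality** (Kahane, 1985, Chapter 6). Let $S_j$ be independent symmetric signs and let $|z_j|\le a$. There is an absolute constant $C$ such that
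$$\sup_x\Big|\sum_{0\le j<2T}S_jz_je^{ijx}\Big|\le Ca\sqrt{T\log T}$$
with probability tending to one as $T\to\infty$, uniformly in the $z_j$.

**A.3. Asymptotic equivalence** (Nussbaum, 1996, Theorem 1.1). Let $\Sigma$ be the set of densities on $[0,1]$ that are bounded below by a fixed positive constant and lie in a fixed Hölder ball of exponent $b>1/2$. Consider the two experiments, indexed by $p\in\Sigma$, given by an $m$-sample from $p$ and by
$$dZ(w)=2\sqrt m\sqrt{p(w)}\,dw+dW(w).$$
Their Le Cam distance tends to zero as $m\to\infty$.
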